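\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts}

\def\Ex{{\bf E}}
\def\Pb{{\bf P}}
\def\RR{{\mathbb R}}
\def\1{{\bf 1}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\ph{\varphi_\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\bf On Limit Likelihood Ratios for Perturbed Dynamical Systems with Arbitrary Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We describe all limits of the likelihood ratios of a scalar diffusion with small noise, observed while it crosses an interval. No regularity of the drift is assumed. Each limit is the product of a Gaussian factor and at most countably many factors built from the local time of Brownian motion with drift. Every such product occurs, and a Lindeberg-type condition is necessary and sufficient for a Gaussian limit. We then study the location of an arbitrary singularity of a positive drift with one-sided limits. We give a necessary and sufficient condition for a limit likelihood ratio to exist and show that only two types are possible. For both we obtain the limit laws and moments of the maximum likelihood and Bayesian estimators, and the efficiency of the latter. We also solve the problem of estimating a cusp of unknown order.
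\end{abstract}

\section{Introduction}

Suppose that we observe a solution of
\begin{equation}\label{sde}
\dd X_t=S(\vt,X_t)\,\dd t+\eps\,\dd W_t,\qquad X_0=x_0,
\end{equation}
and wish to estimate $\vt$ as $\eps\to0$. Smooth drifts and several change-point models are treated in \cite{Kut94}. Kutoyants \cite{Kut18} studied the cusp $S(\vt,x)=a|x-\vt|^\kappa+h(x)$, where $0<\kappa<1/2$ and $h>0$. With $H=\kappa+1/2$ and a normalization of order $\eps^{1/H}$, he obtained the limit likelihood ratio
\begin{equation}\label{fbm}
Z^H(u)=\exp\left\{W^H(u)-\tfrac12|u|^{2H}\right\},
\end{equation}
where $W^H$ is a two-sided fractional Brownian motion. The same limit arises for cusps of densities \cite{PR,IH}, of Poisson intensities \cite{D}, of ergodic drifts \cite{DK} and of signals \cite{CDK}. This universality is the theme of the survey \cite{DKKN}. All these works prescribe the form of the singularity. We ask when exactly the model \eqref{sde} has the limit \eqref{fbm}, and which other limits it can have.

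For independent observations such questions are answered by the theory of infinitely divisible experiments, in which the limits are products of Gaussian and Poisson factors; see Le Cam \cite{LC} and, for location models, Strasser \cite{Str} and Janssen \cite{J}. For sufficiently smooth positive drifts, Genon-Catalot, Lar\'edo and Nussbaum \cite{GLN} proved that \eqref{sde}, observed up to a first passage time, is asymptotically equivalent to Gaussian and Poisson models. We borrow their observation scheme.

For rough drifts the obstacle is the local time. In \cite{Kut18} the limit is identified by replacing the occupation density of $X$ with $1/S$. At a given point, however, this density is exponentially distributed for every $\eps$ \cite{HK}, and it has no limit as a process \cite{Kut11}. It averages out only over intervals much longer than $\eps^2$. Information carried by shorter intervals therefore produces new factors in the limit.

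Theorem \ref{T1} lists all possible limits, for arbitrary sequences of square integrable drifts, and characterizes the Gaussian case. Theorem \ref{T2} settles the location problem for every positive drift with one-sided limits. The only limits are \eqref{fbm} and a non-Gaussian limit generated by jumps, and the domain of attraction of each is given explicitly. In particular, for continuous drifts \eqref{fbm} is the only possible limit. Theorem \ref{T3} describes the maximum likelihood estimator (MLE) and the Bayesian estimator (BE) in both domains. Theorem \ref{T4} treats a cusp whose position, amplitudes and order are all unknown, a problem left open in \cite[Section 3]{Kut18}.

The proofs rest on a change of space and time that embeds all these models in a single one. We combine it with Kac's moment formula \cite{FP} and a decomposition in the spirit of Lions' concentration-compactness method \cite{Lions}. The scaling argument in Theorem \ref{T2} goes back to Lamperti \cite{Lam}; see \cite{Str} for experiments. Estimators are studied by the method of Ibragimov and Khasminskii \cite{IH}.

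\section{Main results}

Below $c,C$ are positive constants whose values may change, and $\|\cdot\|$ is the norm of $L^2(\RR)$. We fix $x_1>x_0$ and put $\tau=\inf\{t:X_t=x_1\}$.

\subsection{Arbitrary drift}

Here $X$ is observed on $[0,\tau]$. Convergence of experiments is defined through finite sets of parameter values, so we compare one drift with $k$ alternatives.

\medskip\noindent
{\bf Condition ${\cal A}$.} {\it For each $n$ we are given a noise level $\eps=\eps_n>0$ and measurable drifts $S_n^0,\dots,S_n^k$. They are square integrable on $[x_0,x_1]$. On $(-\infty,x_0)$ they coincide, are positive and grow at most linearly.}
\medskip

On $[x_0,x_1]$ the drifts may be unbounded and may change sign. For each of them the equation has a unique weak solution up to $\tau<\infty$. The occupation formula and Girsanov's theorem \cite{LS} show that the laws are equivalent. Under $S_n^0$, with $\Delta_n^i=S_n^i-S_n^0$, the likelihood ratios satisfy
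$$
\ln Z_n^i=\frac1\eps\int_0^\tau\Delta_n^i(X_t)\,\dd W_t-\frac1{2\eps^2}\int_0^\tau\Delta_n^i(X_t)^2\,\dd t .
$$
For $x<x_1$ put
\begin{equation}\label{m}
m_n(x)=\frac2{\eps^2}\int_x^{x_1}\exp\Big\{-\frac2{\eps^2}\int_x^zS_n^0\Big\}\dd z,\qquad
\psi_n(x)=\frac1{\eps^2}\int_{x_0}^x\frac{\dd z}{m_n(z)} .
\end{equation}
On $[x_0,x_1)$ the function $m_n$ is the mean occupation density, and $\psi_n$ maps $(-\infty,x_1)$ onto $\RR$. Define $g_n=(g_n^1,\dots,g_n^k)^\top$ by
\begin{equation}\label{g}
g_n^i(\psi_n(x))=m_n(x)\Delta_n^i(x),\quad\text{so that}\quad
g_n^ig_n^l\,\dd y=\eps^{-2}\Delta_n^i\Delta_n^l\,m_n\,\dd x .
\end{equation}

To describe the limits, let $Y$ be Brownian motion with unit drift, $\dd Y_t=\dd t+\dd W_t$, running from $-\infty$ to $+\infty$. It is obtained by joining independent passages from $i$ to $i+1$, $i\in\mathbb Z$. Let $\ell$ be its total occupation density. The Ray--Knight theorem \cite[XI.2]{RY}, applied to the local martingale $e^{-2Y}$, gives the identity in law
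\begin{equation}\label{RK}
\ell(y)=\tfrac12e^{2y}\,|B(e^{-2y})|^2,\qquad y\in\RR,
\end{equation}
with $B$ a planar Brownian motion. So $\ell$ is continuous and stationary, $\ell(y)$ is standard exponential, and ${\rm Cov}(\ell(x),\ell(y))=e^{-2|x-y|}$. For a finite measure or an integrable function $\mu$, and for $g\in L^2(\RR)$, put
$$
A(\mu)=\int\ell\,\dd\mu,\qquad I(g)=\int g(Y_t)\,\dd W_t,\qquad \Lambda(g)=I(g)-\tfrac12A(g^2).
$$
Here $I$ is extended from compactly supported $g$ by the isometry $\Ex I(g)^2=\|g\|^2$. For smooth compactly supported $g$, It\^o's formula gives $I(g)=\int g-A(g+g'/2)$. Hence every $\Lambda(g)$ is a function of $\ell$.

A set of {\it characteristics} consists of a nonnegative definite $k\times k$ matrix $\Sigma$ and at most countably many pairs $(q_j,\mu_j)$. Here $q_j\in L^2(\RR;\RR^k)$, $\mu_j$ is a measure on $\RR$ with values in nonnegative definite matrices, and $\sum_j(\|q_j\|^2+{\rm tr}\,\mu_j(\RR))<\infty$. Take independent copies $\ell_j$ of $\ell$, with functionals $A_j,I_j,\Lambda_j$, and an independent $\xi\sim{\cal N}(0,{\rm Id}_k)$. Put
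\begin{equation}\label{lim}
\Lambda_*^i=\sum_j\Lambda_j(q_j^i)+(V^{1/2}\xi)^i-\tfrac12V^{ii},\qquad V=\Sigma+\sum_jA_j(\mu_j).
\end{equation}
The matrix $\Sigma$ accounts for the information that is spread out. Each pair accounts for one point where information concentrates: $q_j$ is the local shape of the alternatives, and $\mu_j$ records their structure on finer scales.

\begin{theorem}\label{T1}
Assume ${\cal A}$.
\begin{enumerate}
\item If $\|g_n^i\|\to\infty$, then $Z_n^i\to0$ in probability. If $\sup_n\|g_n\|<\infty$, then every subsequence contains another along which $(\ln Z_n^i)_{i\le k}$ converges in law to a vector of the form \eqref{lim}.
\item Every vector \eqref{lim} is such a limit, even if $\eps_n$ and $S_n^0$ are prescribed.
\item Let $\sup_n\|g_n\|<\infty$. The vector $(\ln Z_n^i)_{i\le k}$ has a Gaussian limit if and only if $\int g_ng_n^\top\dd y$ converges to some $\Sigma$ and
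\begin{equation}\label{lind}
\sup_{y}\int_y^{y+1}|g_n|^2\longrightarrow0 .
\end{equation}
The limit is then ${\cal N}(-\frac12{\rm diag}\,\Sigma,\Sigma)$.
\end{enumerate}
\end{theorem}

If $S_n^0$ stays between two positive constants, a unit interval in $y$ corresponds, away from $x_1$, to an interval of length of order $\eps^2$ in $x$. Then \eqref{lind} says that the information in each such interval is negligible.

\medskip\noindent
{\bf Proof.} We need four lemmas.

\begin{lemma}\label{L1}
The vectors $(\ln Z_n^i)_{i\le k}$ and $(\Lambda(g_n^i))_{i\le k}$ have the same law.
\end{lemma}
{\bf Proof.} Omit $n$. The function $e^{-2\psi(x)}$ is proportional to $\int_x^{x_1}\exp\{-2\eps^{-2}\int_{x_0}^zS^0\}\dd z$, so it is harmonic for $X$. Therefore $\frac{\eps^2}2\psi''+S^0\psi'=\eps^2\psi'^2$ and
$$
\dd\psi(X_t)=\eps^2\psi'(X_t)^2\,\dd t+\eps\psi'(X_t)\,\dd W_t .
$$
In the clock $\eps^2\int_0^t\psi'(X_s)^2\dd s$ the process $\psi(X)$ is Brownian motion with unit drift started at $0$. This clock tends to infinity as $t\uparrow\tau$, because $\psi(X_t)$ does. Finally, $\eps^{-1}\Delta^i=g^i(\psi)\,\eps\psi'$, and $g^i=0$ on $(-\infty,0)$. $\Box$

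\begin{lemma}\label{L2}
For real $g\in L^2(\RR)$ and $p\ge2$,
\begin{equation}\label{mom}
\Ex|\Lambda(g)|^p\le C_p(\|g\|^p+\|g\|^{2p}),\qquad \Ex e^{\Lambda(g)/2}\le(1+\|g\|^2/3)^{-1/4}.
\end{equation}
The variables $e^{\Lambda(g)}$, $\|g\|\le K$, have mean one and are uniformly integrable. Under $\Pb_g=e^{\Lambda(g)}\Pb$, for continuous compactly supported $f_1,\dots,f_p$,
\begin{equation}\label{kac}
\Ex_g\prod_{i=1}^pA(f_i)=\sum_\pi\int_{\RR^p}\prod_{i=1}^pG_g(y_{i-1},y_i)f_{\pi(i)}(y_i)\,\dd y .
\end{equation}
The sum is over permutations, $y_0=-\infty$, and
\begin{equation}\label{green}
G_g(x,y)=2\int_{x\vee y}^\infty\exp\Big\{-2\int_y^z(1+g)\Big\}\dd z\le2e^{K^2}e^{-(x-y)^+}.
\end{equation}
\end{lemma}
{\bf Proof.} By Jensen's inequality, $\Ex\Phi(A(g^2))\le\Ex\Phi(\|g\|^2\ell(0))$ for convex $\Phi$. With the Burkholder--Davis--Gundy inequality this gives the first bound. For any continuous local martingale $M$ started at zero, H\"older's inequality gives
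\begin{equation}\label{hol}
\Ex e^{M/2-\langle M\rangle/4}
=\Ex\big(e^{\frac23M-\frac29\langle M\rangle}\big)^{3/4}\big(e^{-\langle M\rangle/3}\big)^{1/4}
\le\big(\Ex e^{-\langle M\rangle/3}\big)^{1/4},
\end{equation}
and the second bound follows. The estimate in \eqref{green} holds because $-2t+2K\sqrt t\le K^2-t$.

Let $g$ have compact support. The diffusion with drift $1+g$ has Green function $G_g$, so for it the mean of $A(g^2)$ is at most $2e^{K^2}K^2$. By Girsanov's theorem its law is $\Pb_g$, and \eqref{kac} is Kac's formula \cite{FP}. Moreover $\Ex[e^{\Lambda(g)}|\Lambda(g)|]=\Ex_g|\Lambda(g)|\le C(K)$, which gives uniform integrability. For general $g$ we truncate. The densities then converge in $L^1$ and all moments in \eqref{kac} stay bounded, so the assertions pass to the limit. $\Box$

\begin{lemma}\label{L3}
Let $g_n$ be bounded in $L^2(\RR;\RR^k)$ and $\nu_n=g_ng_n^\top\dd y$. Let $(y_n^j)$ be at most countably many real sequences (possibly none), with $|y_n^j-y_n^l|\to\infty$ for $j\ne l$. Suppose that:
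\begin{itemize}
\item[(a)] $g_n(y_n^j+\cdot)\to q_j$ weakly in $L^2$, $\nu_n(y_n^j+\cdot)\to\nu_j$ vaguely, and $\nu_n(\RR)\to Q$;
\item[(b)] there are $\delta_J\to0$ such that $\limsup_n\int_{x_n}^{x_n+1}|g_n|^2\le\delta_J$ whenever $|x_n-y_n^j|\to\infty$ for all $j\le J$.
\end{itemize}
Then $(\Lambda(g_n^i))_{i\le k}$ converges in law to \eqref{lim}, with $\mu_j=\nu_j-q_jq_j^\top\dd y$ and $\Sigma=Q-\sum_j\nu_j(\RR)$.
\end{lemma}
{\bf Proof.} Weak lower semicontinuity gives $\mu_j\ge0$. We have $\Sigma\ge0$ because the points $y_n^j$ move apart. Put $\ell_{n,j}=\ell(y_n^j+\cdot)$.

{\it Step 1.} Fix $\lambda\in\RR^k$ and $J$. We claim that under $\Pb_{\lambda\cdot g_n}$ the processes $\ell_{n,j}$, $j\le J$, integrated against continuous compactly supported functions, converge in law to independent processes with laws $\Pb_{\lambda\cdot q_j}$. Passing to subsequences, we may fix the order of the points $y_n^j$. By (a) and \eqref{green}, we have the bounded convergence
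$$
G_{\lambda\cdot g_n}(y_n^l+x,\,y_n^j+y)\longrightarrow
\begin{cases}
G_{\lambda\cdot q_j}(x,y),&l=j,\\
G_{\lambda\cdot q_j}(-\infty,y),&y_n^l<y_n^j,\\
0,&y_n^l>y_n^j.
\end{cases}
$$
So in \eqref{kac} only the permutations that visit the points from left to right survive. Their sum is the product over $j$ of the sums \eqref{kac} for $\lambda\cdot q_j$. The moments of order $p$ are at most $p!\,C^p$, so they determine the law. This proves the claim.

{\it Step 2.} We show that
\begin{equation}\label{br}
\lim_{J\to\infty}\limsup_{n}\Ex\Big|A(\nu_n)-\Sigma-\sum_{j\le J}\int\ell_{n,j}\,\dd\nu_j\Big|^2=0 .
\end{equation}
Let $\varrho_n$ be an entry of $\nu_n-\sum_{j\le J}\nu_j(\cdot-y_n^j)$. The mean of $A(\varrho_n)$ is $\varrho_n(\RR)$. It tends to the corresponding entry of $\Sigma$ as $n\to\infty$ and then $J\to\infty$. The variance is
$$
\iint e^{-2|x-y|}\varrho_n(\dd x)\varrho_n(\dd y)\le C\sup_x\Big|\int e^{-2|x-y|}\varrho_n(\dd y)\Big| .
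$$
Take $x=x_n$ in the last integral and pass to a subsequence. If $x_n-y_n^j$ converges for some $j\le J$, the integral tends to zero by (a). If $|x_n-y_n^j|\to\infty$ for all $j\le J$, the upper limit of its modulus is at most $C\delta_J$ by (b). This proves \eqref{br}.

{\it Step 3.} The triples $((\ell_{n,j})_j,I(g_n),A(\nu_n))$ are tight, since each $\ell_{n,j}$ has a fixed law on $C(\RR)$. Let $((\ell_j)_j,M,{\cal V})$ be a limit point in law. By Step 1 with $\lambda=0$, the $\ell_j$ are independent copies of $\ell$. By \eqref{br}, after truncating each $\nu_j$ to a large interval, ${\cal V}=\Sigma+\sum_jA_j(\nu_j)$.

Let $F$ be a bounded continuous function of finitely many integrals of the kind used in Step 1. That step and uniform integrability give
$$
\Ex\big[F\,e^{\lambda\cdot M-\frac12\lambda^\top{\cal V}\lambda}\big]=\Ex\Big[F\prod_je^{\Lambda_j(\lambda\cdot q_j)}\Big].
$$
The product converges in $L^1$ by Kakutani's theorem, since $\Ex e^{\Lambda(q)/2}\ge e^{-\|q\|^2/4}$. As ${\cal V}$ is a function of $(\ell_j)$, we obtain
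$$
\Ex\big[e^{\lambda\cdot M}\,\big|\,(\ell_j)\big]=\exp\Big\{\lambda\cdot\sum_jI_j(q_j)+\tfrac12\lambda^\top V\lambda\Big\}.
$$
Thus $M$ is conditionally ${\cal N}(\sum_jI_j(q_j),V)$, and $(M^i-{\cal V}^{ii}/2)_i$ has the law \eqref{lim}. $\Box$

\begin{lemma}\label{L4}
The variable $\Lambda_*^i$ is Gaussian only if $q_j^i=0$ and $\mu_j^{ii}=0$ for all $j$.
\end{lemma}
{\bf Proof.} Constants count as Gaussian. Put $q=q_j^i$ and $\mu=\mu_j^{ii}$. In law, $\Lambda_*^i$ has the independent summand $\Xi=\Lambda(q)+W'(A(\mu))-A(\mu)/2$, where $W'$ is an independent Wiener process. By Cram\'er's decomposition theorem, $\Xi$ is Gaussian.

Fix $y<z$. After reaching $z$, the path $Y$ makes a geometric number $N$ of loops $z\to y\to z$, with $\Pb(N\ge1)=e^{-2(z-y)}$. It then escapes without visiting $y$. The functional $\Xi$ is additive along the path. By the strong Markov property, it is the sum of three independent terms: the initial part, the final part, and $\zeta_1+\dots+\zeta_N$, where the loop contributions $\zeta_l$ are i.i.d. and independent of $N$. The last term is Gaussian by Cram\'er's theorem and has an atom at zero. Hence it vanishes, and so $\zeta_1=0$ a.s.

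Given the loop, $\zeta_1$ is Gaussian with variance equal to the $\mu$-integral of the local time of the loop. Therefore $\mu((y,z))=0$. As $y,z$ are arbitrary, $\mu=0$. Now $e^{\zeta_1}=1$ is the likelihood ratio of the loop. So the probability of making a loop is the same for the drifts $1+q$ and $1$. This means that $s(z)/s(y)=e^{-2(z-y)}$ for all $y<z$, where $s(y)=\int_y^\infty\exp\{-2\int_0^x(1+q)\}\dd x$. Differentiation gives $q=0$. $\Box$

\medskip
We now prove the theorem, replacing $\ln Z_n^i$ by $\Lambda(g_n^i)$.

{\it Part 1.} The first assertion follows from \eqref{mom}. Let $\|g_n\|\le K$. Choose successively distinct integers $i_n^1,i_n^2,\dots$, each maximizing $\int_i^{i+1}|g_n|^2$ among those not yet chosen. Along a subsequence, every difference $i_n^r-i_n^s$ is eventually constant or tends to $\pm\infty$. Call $r,s$ equivalent in the first case. Take one sequence $y_n^j$ from each class, in order of appearance, with $y_n^1=i_n^1$. If $x_n$ moves away from $y_n^1,\dots,y_n^J$, it moves away from $i_n^1,\dots,i_n^J$. So (b) holds with $\delta_J=2K^2/J$. By weak compactness, (a) holds along a further subsequence, and Lemma \ref{L3} applies.

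{\it Part 2.} By truncation and mollification, any vector \eqref{lim} is a limit in probability of vectors with finitely many pairs $(q_j,C_j(y)\dd y)$, where $q_j$ and $C_j$ are continuous and compactly supported. By a diagonal argument it suffices to treat these. Put $e(y)=\sqrt2(\cos2\pi y,\dots,\cos2\pi ky)^\top$ and
$$
g_n(y)=n^{-1/2}\Sigma^{1/2}e(y)\1_{[0,n]}(y)+\sum_j\big[q_j+C_j^{1/2}e(n\,\cdot)\big]\big(y-(j+1)n\big).
$$
Lemma \ref{L3} applies with $y_n^j=(j+1)n$ and gives the required characteristics. For large $n$ the support of $g_n$ is a compact subset of $[0,\infty)$. Hence the drifts $S_n^i=S_n^0+g_n^i(\psi_n)/m_n$ satisfy ${\cal A}$.

{\it Part 3.} Sufficiency is Lemma \ref{L3} with no points $y_n^j$. If \eqref{lind} fails, the construction in Part 1 yields a subsequence with $\nu_1\ne0$. Its limit is not Gaussian, by Lemma \ref{L4}. If \eqref{lind} holds and there is a limit law, every limit point of $\int g_ng_n^\top$ equals its covariance matrix. $\Box$

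\subsection{Location of an arbitrary singularity}

From now on we observe \eqref{sde} on a fixed interval $[0,T]$, as in \cite{Kut18}.

\medskip\noindent
{\bf Condition ${\cal B}$.} {\it The parameter belongs to $\Theta=(\alpha,\beta)$, and
$$
S(\vt,x)=f(x-\vt)+h(x)\ge b>0,\qquad x\in\RR,\quad \vt\in[\alpha,\beta].
$$
The function $h$ is Lipschitz. The function $f$ is right-continuous with finite left limits, is Lipschitz on $(-\infty,-r]$ and on $[r,\infty)$, and does not belong to the Sobolev space $H^1_{\rm loc}$. Moreover $x_0<\alpha-r$, $\beta+r<x_1$ and $\sup_\vt\int_{x_0}^{x_1}\dd x/S(\vt,x)<T$.}
\medskip

The last inequality says that the unperturbed system passes the singularity before time $T$. The assumption $f\notin H^1_{\rm loc}$ excludes only the regular case of finite Fisher information. On $[-r,r]$ the profile $f$ may be nowhere differentiable and may have a dense set of jumps.

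Fix $\vt_0\in\Theta$. For small $\delta\ge0$ put
$$
d(\vt,\vt')^2=4\int_{x_0}^{x_1}\Big(\sqrt{S(\vt,x)}-\sqrt{S(\vt',x)}\Big)^2\dd x,\qquad \rho(\delta)=d(\vt_0,\vt_0+\delta)^2 .
$$
Let $z_j$ be the jump points of $f$, and put
$$
S_j^\pm=f(z_j\pm)+h(\vt_0+z_j),\qquad D_j=4\Big(\sqrt{S_j^+}-\sqrt{S_j^-}\Big)^2,\qquad D=\sum_jD_j .
$$
Let $s_j(x)=S_j^-\1_{\{x<0\}}+S_j^+\1_{\{x\ge0\}}$. Take independent diffusions $\dd X^j_t=s_j(X^j_t)\dd t+\dd W^j_t$ running from $-\infty$ to $+\infty$, with total occupation densities $L_j$. By the Girsanov and Tanaka formulas, the log-likelihood ratio of the drift $s_j(\cdot-u)$ with respect to $s_j$ is
\begin{equation}\label{gam}
\Gamma_j(u)=(S_j^--S_j^+)\Big[u+\frac{L_j(u)-L_j(0)}2-\frac{S_j^-+S_j^+}2\int_0^uL_j(x)\,\dd x\Big].
\end{equation}
If $D<\infty$, the series $\Gamma(u)=\sum_j\Gamma_j(u)$ converges in $L^1$.

Let $L(\vt)$ be the likelihood and $Z_\eps(u)=L(\vt_0+\ph u)/L(\vt_0)$, where $0<\ph\to0$. Call $\ph$ {\it proper} if, under $\Pb_{\vt_0}$, the finite-dimensional distributions of $Z_\eps$ converge to those of a positive, stochastically continuous process $Z_*$ which is not identically one. In \eqref{fbm} we allow $H=1$, with $W^1(u)=uW^1(1)$.

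\begin{theorem}\label{T2}
Assume ${\cal B}$. A proper normalization exists if and only if one of the following conditions holds.
\begin{itemize}
\item[(F)] The function $\rho$ is regularly varying at zero with index $2H\in(0,2]$, and either $f$ is continuous or $\rho(\delta)/\delta\to\infty$.
\item[(J)] The function $f$ has a jump, and $\rho(\delta)/\delta$ has a finite limit. This limit is then $D+\sigma^2$ for some $\sigma\ge0$.
\end{itemize}
In case (F), the choice $\rho(\ph)\sim\eps^2$ gives $Z_*=Z^H$. In case (J), the choice $\ph=\eps^2$ gives
$$
Z_*(u)=\exp\left\{\sigma W(u)-\tfrac12\sigma^2|u|+\Gamma(u)\right\},
$$
where $W$ is an independent two-sided Wiener process, and $\ln Z_*(u)$ is not Gaussian for $u\ne0$. Any other proper normalization is asymptotically a constant multiple of these.
\end{theorem}

The cusp of \cite{Kut18} belongs to (F). A piecewise Lipschitz drift with a jump belongs to (J), with $\sigma=0$. It has the usual change-point rate, but its limit differs from the change-point limit $Z^{1/2}$ of signals in white noise.

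\medskip\noindent
{\bf Proof.} We start with estimates that need no regularity. The first takes the place of Krylov's lemma in \cite{Kut18}; for the zero-noise limit with measurable drift see also \cite{FMP}. Put
$$
\|F\|_*^2=\int_{x_0}^{x_1}F^2\,\dd x+\sup_{x\notin[x_0,x_1]}\frac{F(x)^2}{1+x^2}.
$$

\begin{lemma}\label{L5}
Let $S,S_1,S_2$ be measurable, with values between $b$ and $C_0(1+|x|)$, and let $\int_{x_0}^{x_1}\dd x/S\le T_1<T$. Let $X$ have drift $S$, and let $Z_i$ be the likelihood ratio of $S_i$ with respect to $S$ on $[0,T]$. Then, for small $\eps$ and each integer $p\ge1$, uniformly in such drifts,
\begin{align}
\Pb(\tau>T)&\le e^{-c/\eps^2},\label{e1}\\
\Ex Z_1^{1/2}&\le2\exp\Big\{-\frac c{\eps^2}\int_{x_0}^{x_1}(S_1-S)^2\dd x\Big\},\label{e2}\\
\Ex\big|Z_1^{1/2p}-Z_2^{1/2p}\big|^{2p}&\le C\eps^{-2p}\|S_1-S_2\|_*^{2p}.\label{e3}
\end{align}
\end{lemma}
{\bf Proof.} Let $x_2=x_1+b(T-T_1)/2$, and let $\tau_2$ be its hitting time. The function
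$w(x)=2\eps^{-2}\int_{-\infty}^x\exp\{-2\eps^{-2}\int_z^xS\}\dd z$
satisfies $0<w\le1/b$ and $\frac{\eps^2}2w'+Sw=1$. Hence
$$
\int_{x_0}^{X_T}w=T+\eps\int_0^Tw(X_t)\,\dd W_t .
$$
Also $2w\le1/S+Sw^2=1/S+w-\frac{\eps^2}4(w^2)'$, so $\int_{x_0}^{x_2}w\le(T+T_1)/2+\eps^2/(4b^2)$. For small $\eps$, the event $\tau_2>T$ therefore implies $\eps\int_0^Tw\,\dd W\le-(T-T_1)/4$. The exponential martingale inequality gives $\Pb(\tau_2>T)\le e^{-c/\eps^2}$, and \eqref{e1} follows.

Put $F=(S_1-S)^2\1_{[x_0,x_1]}$. Let $v$ vanish on $(-\infty,x_0]$ and solve
$$
\tfrac{\eps^2}2v'+Sv+\tfrac12v^2=\tfrac13F\qquad\text{on }[x_0,x_2].
$$
By comparison, $0\le v\le C$. Multiplying by $x_2-x$ and integrating by parts, we get $\int_{x_0}^{x_2}v\ge c\int F$. By It\^o's formula, $\exp\{\eps^{-2}\int_{x_0}^{X_t}v-\frac1{3\eps^2}\int_0^tF(X_s)\dd s\}$ is a bounded martingale up to $\tau_2$. Therefore
$$
\Ex\exp\Big\{-\frac1{3\eps^2}\int_0^TF(X_t)\dd t\Big\}\le\exp\Big\{-\frac1{\eps^2}\int_{x_0}^{x_2}v\Big\}+\Pb(\tau_2>T).
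$$
Since $\int F\le C$, this and \eqref{hol} give \eqref{e2}.

For any drift that is at least $b$, the Green function is at most $1/b$. By Kac's formula, for every $F\ge0$,
\begin{equation}\label{occ}
\Ex\Big(\int_0^TF(X_t)\,\dd t\Big)^p\le p!\Big(\frac1b\int F\Big)^p .
\end{equation}
The left side of \eqref{e3} is at most $\Ex(Z_1+Z_2)|\ln(Z_1/Z_2)|^{2p}$. This is a sum of two moments, taken under the drifts $S_1$ and $S_2$. We apply the Burkholder--Davis--Gundy inequality, \eqref{occ} on $[x_0,x_1]$, and the boundedness of the moments of $\sup_t|X_t|$ elsewhere. This gives the bound $C(N^p+N^{2p})$, where $N=\eps^{-2}\|S_1-S_2\|_*^2$. The left side is also at most $2$, which proves \eqref{e3}. $\Box$

\medskip
We next record some properties of $\rho$ and $d$. Both are continuous. As $\delta\to0$,
\begin{equation}\label{r1}
\rho(\delta)/\delta^2\to\infty,\qquad\liminf\rho(\delta)/\delta\ge D .
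\end{equation}
The first relation holds because a sequence of difference quotients bounded in $L^2$ would put $f$ in $H^1_{\rm loc}$. The second follows by integrating over the intervals $\vt_0+[z_j,z_j+\delta]$ for finitely many $j$.

Substitute $z=x-\vt$ in $d(\vt,\vt+\delta)^2$. The integrand is $(f(z-\delta)-f(z))^2$ times a weight which is bounded above and below and is Lipschitz in $\vt$. The range of integration depends on $\vt$ only where the integrand is $O(\delta^2)$. Hence
\begin{equation}\label{r2}
d(\vt,\vt')^2\sim\rho(|\vt-\vt'|)\qquad\text{as }\vt,\vt'\to\vt_0 .
\end{equation}
The two sides are also of the same order for all $\vt,\vt'$ with $|\vt-\vt'|\le\delta_0$, for some $\delta_0>0$. Finally, $d(\vt,\vt')>0$ for $\vt\ne\vt'$. Indeed, the points near which $f$ is not in $H^1$ form a nonempty compact subset of $[-r,r]$, and no nonzero shift preserves such a set.

Put $\rho_\eps(u)=\eps^{-2}\rho(\ph|u|)$. For later use we allow the true value to be $\vt_\eps\to\vt_0$, and we then center $Z_\eps$ at $\vt_\eps$. Write $S^u=S(\vt_\eps+\ph u,\cdot)$ and $\Delta^u=S^u-S^0$.

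Suppose that $\rho_\eps(1)$ is bounded. Then $\ph=o(\eps)$ by \eqref{r1}. Fix $x'\in(\beta+r,x_1)$. Outside $[x_0,x']$ we have $\Delta^u/\eps\to0$ uniformly. With probability tending to one, $\tau\le T$ and $X$ does not return to $x'$ after $\tau$. So $\ln Z_\eps(u)$ changes by $o(1)$ in probability if we stop at $\tau$ and set $\Delta^u=0$ to the left of $x_0$. We are then under Condition ${\cal A}$. Let $m,\psi,g_\eps^u$ be the corresponding functions \eqref{m} and \eqref{g}. Note that $m\le1/b$, and that $m\ge c$ on $[x_0,x_1-\eps]$.

\begin{lemma}\label{L6}
Let $\eps\to0$ along a sequence, and let $\rho_\eps(u)\to\rho_*(u)<\infty$ for all $u$. If $f$ has jumps, suppose that $\ph/\eps^2\to c_*<\infty$; otherwise put $c_*=0$. Then the finite-dimensional distributions of $\ln Z_\eps$ converge to those of
$$
{\cal G}(u)-\tfrac12\Ex{\cal G}(u)^2+\Gamma(c_*u).
$$
Here ${\cal G}$ is a centered Gaussian process independent of $\Gamma$, with ${\cal G}(0)=0$ and $\Ex({\cal G}(u)-{\cal G}(v))^2=\rho_*(u-v)-c_*D|u-v|$. For $c_*=0$ the terms containing $D$ and $\Gamma$ are read as zero.
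\end{lemma}
{\bf Proof.} If $c_*>0$, then $D<\infty$ by \eqref{r1}. Let $u,v$ range over a finite set, and put $e^u=2\eps^{-1}(\sqrt{S^u}-\sqrt{S^0})$. By \eqref{r2} and polarization,
\begin{equation}\label{pol}
\int_{x_0}^{x_1}e^ue^v\dd x\longrightarrow\tfrac12\big[\rho_*(u)+\rho_*(v)-\rho_*(u-v)\big].
\end{equation}
By \eqref{g}, on $[x_0,x_1)$ we have $g_\eps^ug_\eps^v\,\dd y=\chi\,e^ue^v\,\dd x$, with the bounded factor $\chi=\frac m4(\sqrt{S^u}+\sqrt{S^0})(\sqrt{S^v}+\sqrt{S^0})$. The interval $[x_1-\eps,x_1]$ contributes $o(1)$, and we ignore it. We verify the assumptions of Lemma \ref{L3} with $y_\eps^j=\psi(\vt_\eps+z_j)$. These points move apart because $\psi'\ge b/\eps^2$.

{\it Near a jump.} Put $x=\vt_\eps+z_j+\eps^2s$ with $|s|\le R$. Then $S^u(x)\to s_j(s-c_*u)$, boundedly and locally uniformly away from $s=c_*u$. Consequently
$$
m(x)\to m_j(s)=2\int_s^\infty e^{-2\int_s^zs_j}\dd z,\qquad \psi(x)-y_\eps^j\to\psi_j(s)=\int_0^s\frac{\dd z}{m_j(z)} .
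$$
So $g_\eps^u(y_\eps^j+\cdot)$ converges in $L^2_{\rm loc}$ to the function $q_j^u$ given by
$$
q_j^u(\psi_j(s))=m_j(s)\big[s_j(s-c_*u)-s_j(s)\big].
$$
In particular $\mu_j=0$. The change of variables of Lemma \ref{L1}, applied to $X^j$, gives $\Lambda_j(q_j^u)=\Gamma_j(c_*u)$ and $L_j=m_j\,\ell_j(\psi_j)$. For large $R$, the integral of $e^ue^v$ over this window tends to $\frac12c_*D_j(|u|+|v|-|u-v|)$.

{\it Away from the jumps.} Fix $\eta>0$, and take $J$ so large that all jumps of size exceeding $\eta$ are among $z_1,\dots,z_J$. Since $f$ has one-sided limits, its oscillation is at most $2\eta$ on every sufficiently short interval free of these points. Take $R$ large and then $\eps$ small. Outside the first $J$ windows we then have $|\Delta^u|\le2\eta$, and so $|g_\eps^u|\le2\eta/b$. This gives (b). At the same points $|\chi-1|\le C\eta$, because
$$
m(x)=2\int_0^R\exp\Big\{-2\int_0^sS^0(x+\eps^2t)\,\dd t\Big\}\dd s+O(e^{-2bR})=\frac1{S^0(x)}+O(\eta).
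$$
Thus, outside the windows, the integrals of $g_\eps^ug_\eps^v\dd y$ and $e^ue^v\dd x$ differ by $O(\eta)$. Subtract the windows from \eqref{pol}, and let $\eta\to0$ and $J\to\infty$. We obtain (a), with $\Sigma$ equal to the covariance of ${\cal G}$. $\Box$

\medskip
{\it Sufficiency.} Apply Lemma \ref{L6}. In case (F), $\rho_*(u)=|u|^{2H}$ and $c_*=0$. In case (J), $\rho_*(u)=(D+\sigma^2)|u|$ and $c_*=1$. The limit in case (J) is not Gaussian by Lemma \ref{L4}.

{\it Necessity.} Let $\ph$ be proper. By \eqref{e2} and the positivity of $Z_*$, each $\rho_\eps(u)$ is bounded. We have $\|g_\eps^u\|^2\ge c\rho_\eps(u)-o(1)$, and $\Ex Z_*^{1/2}(u)\to1$ as $u\to0$. So \eqref{mom} shows that $\limsup_\eps\rho_\eps(u)\to0$ as $u\to0$.

This convergence is uniform in the following sense. By \eqref{r2} and the triangle inequality for $d$, uniformly on compacts,
\begin{equation}\label{sub}
\sqrt{\rho_\eps(u\pm v)}\le(1+o(1))\Big(\sqrt{\rho_\eps(u)}+\sqrt{\rho_\eps(v)}\Big).
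\end{equation}
Given $\eta>0$, choose $t$ with $\limsup_\eps\rho_\eps<\eta$ on $(0,t)$. For small $\eps$, the set of $u\in(0,t)$ with $\rho_\eps(u)\le\eta$ has measure greater than $3t/4$. Its difference set then contains $[0,t/2]$, so $\rho_\eps\le5\eta$ on this interval. With \eqref{sub}, this shows that the functions $\rho_\eps$ are asymptotically equicontinuous on compacts.

If $f$ has a jump, $\ph/\eps^2$ is bounded by \eqref{r1}. Hence every sequence $\eps\to0$ has a subsequence to which Lemma \ref{L6} applies, with $\rho_\eps\to\rho_*$ locally uniformly.

We claim that $c_*$ does not depend on the subsequence. Suppose that $c_*'<c_*$ are two values. By Lemma \ref{L6}, the variables $\Gamma(c_*u)$ and $\Gamma(c_*'u)$ have the same cumulants of orders $p\ge3$. So the same is true of $\Gamma(1)$ and $\Gamma((c_*'/c_*)^i)$ for every $i$. By Lemma \ref{L3}, $\Gamma(u)$ is a limit in law of variables $\Lambda(g)$ with $\|g\|^2\le CD|u|$. By \eqref{mom}, all its moments tend to zero with $u$. Hence these cumulants vanish and $\Gamma(1)$ is Gaussian, contrary to Lemma \ref{L4}.

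Once $c_*$ is known, the variance of $\ln Z_*(u)$ determines $\rho_*(u)$. So $\rho_\eps\to\rho_*$ locally uniformly as $\eps\to0$. If $c_*>0$, then $\ph\sim c_*\eps^2$ and $\eps^{-2}\rho(c_*\eps^2)\to\rho_*(1)$. This is (J).

Let $c_*=0$. Then $\rho_*$ is continuous, vanishes at zero and is not identically zero. For $\lambda>0$ put $t_\eps=\varphi_{\lambda\eps}/\ph$, so that
$$
\lambda^2\rho_{\lambda\eps}(u)=\rho_\eps(t_\eps u).
$$
A limit point $0$ or $\infty$ of $t_\eps$ would give $\rho_*\equiv0$. Any other limit point $t$ satisfies $\rho_*(tu)=\lambda^2\rho_*(u)$ for all $u$. Two different solutions $t$ would give $\rho_*\equiv0$ by iteration. So would a solution $t\ge1$ with $\lambda<1$. Thus $t_\eps\to t(\lambda)$, where $t(\cdot)$ is multiplicative and increasing. Hence $t(\lambda)=\lambda^{1/H}$ for some $H>0$, and $\rho_*(u)=\rho_*(1)|u|^{2H}$. By \eqref{sub}, $H\le1$.

Since $\varphi_{\eps/2}/\ph\to2^{-1/H}$, every small $\delta$ can be written as $\ph v$, with $\eps=2^{-i}$ and $v$ in a fixed compact subset of $(0,\infty)$. Then
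$$
\rho(\delta u)/\rho(\delta)=\rho_\eps(uv)/\rho_\eps(v)\longrightarrow u^{2H}.
$$
If $f$ has a jump, we also get $\rho(\delta)/\delta=\eps^2\rho_\eps(v)/(\ph v)\to\infty$. This is (F). The relation $\rho(\ph)\sim\rho_*(1)\eps^2$ determines $\ph$ up to an asymptotically constant factor. $\Box$

\medskip
We turn to the estimators. Let $\hat\vt_\eps$ be the MLE. Let $\tilde\vt_\eps$ be the posterior mean for a prior density that is continuous and positive on the closure of $\Theta$. With $\ph$ and $Z_*$ as in Theorem \ref{T2}, put
\begin{equation}\label{uu}
\hat u=\arg\max_uZ_*(u),\qquad\tilde u=\frac{\int uZ_*(u)\,\dd u}{\int Z_*(u)\,\dd u}.
\end{equation}

\begin{proposition}\label{P1}
Assume ${\cal B}$ and either (F) or (J). For all estimators $\bar\vt_\eps$,
$$
\lim_{\delta\to0}\,\liminf_{\eps\to0}\sup_{|\vt-\vt_0|\le\delta}\ph^{-2}\,\Ex_\vt(\bar\vt_\eps-\vt)^2\ge\Ex\tilde u^2 .
$$
\end{proposition}

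An estimator is {\it asymptotically efficient} at $\vt_0$ if equality holds with $\limsup$ in place of $\liminf$. We prove the proposition together with the next theorem.

\begin{theorem}\label{T3}
Assume ${\cal B}$ and either (F) or (J). For any $\vt_\eps\to\vt_0$, under $\Pb_{\vt_\eps}$,
$$
\ph^{-1}(\hat\vt_\eps-\vt_\eps)\Longrightarrow\hat u,\qquad\ph^{-1}(\tilde\vt_\eps-\vt_\eps)\Longrightarrow\tilde u,
$$
and all moments converge. The BE is asymptotically efficient at $\vt_0$.
\end{theorem}
{\bf Proof.} We use Theorems 1.10.1 and 1.10.2 of \cite{IH} in the following form. Let normalized likelihood ratios $Z_\eps$ be defined on boxes exhausting a Euclidean space, and let their finite-dimensional distributions converge to those of $Z_*$. Suppose that for some $\varkappa\in(0,1]$ and every integer $p\ge1$ there are constants such that
\begin{align}
\Ex\big|Z_\eps^{1/2p}(u)-Z_\eps^{1/2p}(v)\big|^{2p}&\le C(1+R^C)|u-v|^{p\varkappa},\qquad|u|,|v|\le R,\label{ik1}\\
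\Ex Z_\eps^{1/2}(u)&\le Ce^{-c|u|^\varkappa}.\label{ik2}
\end{align}
Then $Z_*$ has a continuous version vanishing at infinity. If its maximum point is a.s. unique, the normalized MLE and BE converge in law to the variables \eqref{uu}, with all moments.

Lemma \ref{L6} gives the finite-dimensional convergence. In both cases $\rho$ is regularly varying with index $2H$, where $H=1/2$ in case (J). By Potter's bounds, $\rho_\eps(u)\le C|u|^H$ for $|u|\le1$, and $\rho_\eps(u)\ge c|u|^H$ for $1\le|u|\le\delta_0/\ph$. For larger admissible $|u|$ we have $d(\vt_\eps,\vt_\eps+\ph u)\ge c$ and $|u|^H\le C\ph^{-H}\le C\eps^{-2}$. So \eqref{e2} and \eqref{e3} give \eqref{ik1} and \eqref{ik2} with $\varkappa=H$. For $|u-v|>1$ the bound \eqref{ik1} is trivial.

In case (F) the maximum point is unique by \cite[Lemma 2.6]{KP}, which covers continuous Gaussian processes with nondegenerate increments. In case (J) fix rationals $u_1<u_2$ and represent $\ell_1$ by \eqref{RK}. Condition on $W$, on $\ell_j$ for $j\ge2$, and on $B$ outside the interval that corresponds to $(u_1,u_2)$. By \eqref{gam}, the difference $\sup_{u\ge u_2}\ln Z_*-\sup_{u\le u_1}\ln Z_*$ is then a constant plus a nonzero multiple of $\int_{u_1}^{u_2}L_1$. This integral is a nonconstant quadratic functional of a Brownian bridge, so its law has no atoms. The two suprema therefore differ a.s., which proves uniqueness.

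Since $\vt_\eps\to\vt_0$ is arbitrary, the BE attains the value $\Ex\tilde u^2$ in the definition of efficiency. To prove Proposition \ref{P1}, bound the supremum from below by the Bayes risk for the uniform prior on $(\vt_0-\sqrt{\ph},\vt_0+\sqrt{\ph})$. For each $t\in(-1,1)$, the preceding argument applies to this interval with $\vt_\eps=\vt_0+t\sqrt{\ph}$. So the normalized risk of the corresponding BE tends to $\Ex\tilde u^2$. Fatou's lemma in $t$ completes the proof. $\Box$

\subsection{Cusp of unknown order}

{\bf Condition ${\cal C}$.} {\it The drift is $S(\vt,x)=f_\omega(x-\gamma)+h(x)$, where
$$
f_\omega(x)=\big(a_-\1_{\{x<0\}}+a_+\1_{\{x\ge0\}}\big)|x|^\kappa,\qquad\omega=(a_-,a_+,\kappa),
$$
and $h\ge b>0$ is Lipschitz. The parameter $\vt=(\gamma,\omega)$ ranges over a bounded open box $\Theta$ with closure in $(x_0,x_1)\times(0,\infty)^2\times(0,\frac12)$. Moreover $\sup_\vt\int_{x_0}^{x_1}\dd x/S(\vt,x)<T$.}
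\medskip

Let $\vt_0=(\gamma_0,\omega_0)$ be the true value, and let $x(t)$ solve \eqref{sde} with $\eps=0$. Put $H=\kappa_0+\frac12$, $\dot S=\nabla_\omega S(\vt_0,\cdot)$, $\ph=(\eps/K_0)^{1/H}$ and
$$
K_0^2=\frac1{h(\gamma_0)}\int_\RR\big(f_{\omega_0}(s-1)-f_{\omega_0}(s)\big)^2\dd s,\qquad{\rm I}=\int_0^T\dot S\dot S^\top(x(t))\,\dd t .
$$

\begin{theorem}\label{T4}
Assume ${\cal C}$. The joint MLE and BE satisfy
$$
\Big(\frac{\hat\gamma_\eps-\gamma_0}{\ph},\frac{\hat\omega_\eps-\omega_0}\eps\Big)\Longrightarrow(\hat u,\zeta),\qquad
\Big(\frac{\tilde\gamma_\eps-\gamma_0}{\ph},\frac{\tilde\omega_\eps-\omega_0}\eps\Big)\Longrightarrow(\tilde u,\zeta),
$$
and all moments converge. Here $\hat u,\tilde u$ are given by \eqref{uu} with $Z_*=Z^H$, and $\zeta\sim{\cal N}(0,{\rm I}^{-1})$ is independent of $W^H$.
\end{theorem}

So the position is estimated with the same limit law and limit risk as when the order and amplitudes are known.

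\medskip\noindent
{\bf Proof.} Let $Z_\eps(u,v)$ be the likelihood ratio at $(\gamma_0+\ph u,\omega_0+\eps v)$. The change of drift, divided by $\eps$, is $\Delta^u/\eps+v\cdot\dot S$ up to a remainder that tends to zero in $\|\cdot\|_*$. Here $\Delta^u$ is the change of drift with $\omega=\omega_0$ fixed. The remainder is negligible by \eqref{occ}.

We compute the brackets. By scaling, $\rho(\delta)\sim K_0^2\delta^{2H}$. So \eqref{br}, applied as in Lemma \ref{L6}, shows that $\eps^{-2}\int_0^T\Delta^u\Delta^{u'}(X_t)\dd t$ tends in probability to $\Ex W^H(u)W^H(u')$. The limit equation has a positive continuous right side and hence a unique solution. Thus $X_t\to x(t)$ uniformly and $\int_0^T\dot S\dot S^\top(X_t)\dd t\to{\rm I}$. The function $\Delta^u$ is $O(\ph)$ in $L^1[x_0,x_1]$, and uniformly outside this interval. By \eqref{occ}, the mixed bracket is $O(\ph/\eps)\to0$ in $L^1$. The martingale central limit theorem now gives the limit
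$$
Z^H(u)\exp\left\{v^\top{\rm I}\,\zeta-\tfrac12v^\top{\rm I}\,v\right\}.
$$

Take two end intervals of $[x_0,x_1]$, one on each side of the closed range of $\gamma$. On them the map $\vt\mapsto S(\vt,\cdot)$ is smooth. It is injective, since the logarithmic derivative of $S-h$ is $\kappa/(x-\gamma)$. Its differential is injective, since $|x-\gamma|^\kappa$, $|x-\gamma|^{\kappa-1}$ and $|x-\gamma|^\kappa\ln|x-\gamma|$ are linearly independent on each interval. So ${\rm I}$ is nonsingular and, by compactness, $d(\vt,\vt_0)\ge c|\omega-\omega_0|$. We also have
$$
c|\gamma-\gamma_0|^H\le d\big((\gamma,\omega_0),\vt_0\big)\le d(\vt,\vt_0)+C|\omega-\omega_0| .
$$
Now \eqref{e2} gives $\Ex Z_\eps^{1/2}(u,v)\le2\exp\{-c(|u|^{2H}+|v|^2)\}$, which implies \eqref{ik2}.

It remains to handle the dependence of the rate on $\kappa$. We have
$$
\|S(\vt,\cdot)-S(\vt',\cdot)\|_*^2\le C\big(|\gamma-\gamma'|^{2\kappa+1}+|\omega-\omega'|^2\big).
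$$
Let $\kappa=\kappa_0+\eps v_3$ with $|v_3|\le R$. Then $\eps^{-2}\ph^{2\kappa+1}=C\ph^{2\eps v_3}$. This is bounded if $R\le\eps^{-1/2}$. Otherwise it is at most $C\ph^{-1}\le C\eps^{-2}\le CR^4$. Hence \eqref{e3} gives \eqref{ik1} with $\varkappa=1$, and the cited theorems of \cite{IH} apply. $\Box$

\section{Discussion}

The assumption of one-sided limits cannot be dropped from Theorem \ref{T2}, and the measures $\mu_j$ already occur for a fixed bounded profile. Take $f(x)=2+\sin(1/x)$, $h=0$ and $\ph=\eps^4$. With $x=\vt_0+\eps^2s$ and $s\ne0$,
$$
\Delta^u=\sin\Big(\frac1{\eps^2s}+\frac u{s^2}+o(1)\Big)-\sin\frac1{\eps^2s},\qquad m\to\frac12 .
$$
For large $|s|$ we have $|\Delta^u|\le C|u|/s^2$. So Lemma \ref{L3} applies with one point, $q_1=0$ and $\Sigma=0$. Given $\ell$, the limit of $\ln Z_\eps(u)$ is ${\cal N}(-V(u)/2,V(u))$, where
$$
V(u)=\frac12\int_\RR\Big(1-\cos\frac u{s^2}\Big)\ell(2s)\,\dd s .
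$$
The same substitution gives $\rho(\delta)\sim c\sqrt\delta$. Thus $\rho$ is regularly varying and $\rho(\delta)/\delta\to\infty$, but the limit is not \eqref{fbm}.

Two questions remain open. Theorem \ref{T1} concerns observation up to a passage time, and our reduction to a fixed horizon uses the positivity of the drift. We have not classified the limits on $[0,T]$ for systems that are trapped near an equilibrium. Also, Lemma \ref{L1} relies on the scale function, so multidimensional systems need another method.

\end{document}
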